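# The maximal growth of the deconvolution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaiser's deconvolution function approximates an arbitrary distribution function by a Neumann sum with truncation index $m$, after the error has been symmetrized to have a non-negative characteristic function. Its Fourier–Stieltjes transform is bounded by one, whereas its total variation can be exponentially large. We ask how large the function itself can become. Over all targets and all symmetrized errors, its supremum turns out to have the exact order $m$, and that of the deconvolution kernel the exact order $m^2$. A generic symmetrized error, in the sense of Baire, attains linear growth along a subsequence. For a fixed symmetrized error without continuous singular part the growth is $o(m)$, and no better rate holds for all absolutely continuous errors. The upper bounds rest on a local form of Ginibre's correlation inequality. If only symmetrization by the conjugate is admitted, the order lies between $m^{1/2}$ and $m^{3/4}\log^2m$; the exact exponent for this subclass remains open.

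## 1 Introduction

Let $\chi$ and $\mu$ be probability measures on $\mathbb R$, the target and the error. In order to recover the distribution function (d.f.) $F_\chi$ from $F_{\chi*\mu}$, Kaiser [1] first convolves $\mu$ with a further probability measure, so that the resulting measure $\nu$ has a non-negative characteristic function (c.f.). We call $\nu$ the symmetrized error; in [1] it is written $\ddot\mu$. The choice $\nu=\mu*\tilde\mu$, with the conjugate $\tilde\mu(E):=\mu(-E)$, is always available. If the c.f. of $\mu$ is already non-negative, one may keep $\nu=\mu$. With $\delta$ the Dirac measure at the origin, the deconvolution kernel and the deconvolution function are

$$\mathfrak K(\cdot,m):=\sum_{\ell=0}^mF_{(\delta-\nu)^{*\ell}},\qquad \mathfrak D(\cdot,m):=F_{\chi*\nu}*\mathfrak K(\cdot,m)=F_\chi-F_{\chi*(\delta-\nu)^{*(m+1)}}. \tag{1}$$

Writing $n:=m+1$, the largest possible bias is therefore

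$$\mathfrak B_\nu(n):=\sup_\chi\|\mathfrak D(\cdot,m)-F_\chi\|_\infty=\|F_{(\delta-\nu)^{*n}}\|_\infty, \tag{2}$$

and it is attained at $\chi=\delta$. It differs from $\sup_\chi\|\mathfrak D(\cdot,m)\|_\infty$ by at most one.

The iteration behind (1) goes back to van Cittert [3] and Landweber [4]. Its convergence in the sense of tempered distributions was studied in [5], and its version for d.fs. in [1, 2]. The pointwise and uniform convergence theorems of [1, §6] require decay of the target's c.f., or some regularity of the c.f. of $\nu$. They leave open how far $\mathfrak D(\cdot,m)$ can stray from the unit interval in general.

The two evident estimates are far apart. The Fourier–Stieltjes transform of $(\delta-\nu)^{*n}$ is bounded by $1$. Its total variation is bounded by $2^n$, and this value is approached when $\nu=\mu*\tilde\mu$ and $\mu$ is uniform on a growing number of rationally independent points. The closest distribution-free result known to us is Arak's inequality $\|F_{\nu^{*n}*(\delta-\nu)}\|_\infty\le C/n$ (see [6, 7], and [8] for a survey). It concerns the frequencies at which the c.f. is near one, whereas deconvolution is governed by those at which it is near zero. We are not aware of an earlier bound for (2), valid for all $\nu$, of an order smaller than $2^n$.

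The purpose of this text is to determine the order of (2). We prove that

$$cn\le\sup_\nu\mathfrak B_\nu(n)\le Cn,\qquad cn^2\le\sup_\nu\|\mathfrak K(\cdot,m)\|_\infty\le Cn^2, \tag{3}$$

where $\nu$ ranges over all probability measures with non-negative c.f. and $c,C>0$ are absolute constants.

After the preliminaries in §2, we establish in §3 an inequality for exponentials of measures. From it, in §4, we derive the upper bounds in (3), as well as $\mathfrak B_\nu(n)=o(n)$ for each $\nu$ without continuous singular part. In §5 we show that these bounds cannot be improved, and that a generic $\nu$ attains the linear order along a subsequence. The subclass $\nu=\mu*\tilde\mu$ behaves differently and is treated in §6. A summary follows in §7.

## 2 Notation and preliminaries

All measures are finite complex Borel measures on $\mathbb R$. For such a measure $\rho$, we denote by $|\rho|$ its variation, by $\|\rho\|$ its total variation, and we put

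$$F_\rho(\xi):=\rho((-\infty,\xi]),\qquad \Phi_\rho(t):=\int e^{itx}\rho(dx),\qquad \|\rho\|_K:=\|F_\rho\|_\infty .$$

The exponential $\exp(\rho)$ refers to convolution. The Fejér measure $\kappa_T$ is the probability measure with c.f. $(1-|t|/T)_+$. The letters $c,C$ stand for positive absolute constants.

Let $\mathcal F_+$ be the set of probability measures with non-negative c.f. It is closed under weak convergence, and hence a Baire space. If $\nu_j\to\nu$ weakly, the d.fs. of all convolution powers converge outside a countable set. Thus $\mathfrak B_\nu(n)$ and $\|\mathfrak K(\cdot,m)\|_\infty$ are lower semicontinuous functions of $\nu\in\mathcal F_+$.

We call $\sigma$ Hermitian if $\Phi_\sigma$ is real. Then $|\sigma|$ is symmetric and, with $\sigma=e^{i\vartheta}|\sigma|$,

$$\Phi_\sigma(t)=\int\cos(tx+\vartheta(x))\,|\sigma|(dx). \tag{4}$$

For a smooth compactly supported function $g(x)=\int e^{itx}\check g(t)\,dt$, put $\|g\|_A:=\|\check g\|_1$. This norm is submultiplicative, and it is invariant under conjugation, modulation and affine changes of variable. Moreover,

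$$\Big|\int g\,d\rho\Big|\le\|g\|_A\|\Phi_\rho\|_\infty . \tag{5}$$

The concentration function of $\lambda\ge0$ is $Q_\lambda(r):=\sup_x\lambda([x-r,x+r])$. If $\Phi_\lambda\ge0$, the integral of the triangle $(1-2|x-a|/r)_+$ with respect to $\lambda$ is largest for $a=0$. Hence $Q_\lambda(r/4)\le2\lambda([-r/2,r/2])$, and so

$$Q_\lambda(4r)\le32\,\lambda([-r/2,r/2]). \tag{6}$$

Finally, fix a smooth non-decreasing function $\omega$ that equals $0$ on $(-\infty,3]$ and $1$ on $[10/3,\infty)$. Define

$$\phi_{\xi,r}(x):=\omega\Big(\frac{\xi-x}r\Big)-\omega\Big(\frac{\xi-x}{3r/2}\Big),\qquad S_h(\rho):=\sup_\xi\Big|\int\omega\Big(\frac{\xi-x}h\Big)\rho(dx)\Big|\quad(h>0),$$

and $S_0(\rho):=\|\rho\|_K$. Note that $S_0(\rho)\le\liminf_{h\downarrow0}S_h(\rho)$. Also, $\phi_{\xi,r}(x)=\phi((x-\xi+4r)/r)$ for a fixed smooth function $\phi$ supported in $[-1,1]$.

## 3 A correlation inequality for convolution exponentials

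Throughout this section, $\sigma$ is Hermitian with $\|\sigma\|\le1$, and $z\in\mathbb C$. We compare $\exp(z\sigma)$ with the positive measures $\lambda_p:=\exp(p|\sigma|)$. These are symmetric and have positive transforms. Put

$$q:=1+|\Re z|+|\Im z|^2,\qquad p:=\frac{|q+z|+|q-z|}2,\qquad y:=\frac{|q+z|-|q-z|}2 .$$

Since $q\pm\Re z\ge1+|\Im z|^2$, we have $0\le|q\pm z|-(q\pm\Re z)\le\frac12$. Therefore

$$q\le p\le q+\tfrac12,\qquad|y-\Re z|\le\tfrac14 . \tag{7}$$

**Lemma 3.1 (local correlation inequality).** *For all $\xi\in\mathbb R$ and $r>0$,*

$$\Big|\int\phi_{\xi,r}\,d\exp(z\sigma)\Big|\le C\,\|e^{z\Phi_\sigma}\|_\infty\,\frac{\lambda_p([\xi-7r,\xi-r])}{Q_{\lambda_p}(4r)} .$$

The total variation only yields the numerator on the right, and the gain lies in the denominator. The duplication of variables in the proof is due to Ginibre [9] and, in the presence of phases, to Messager, Miracle-Solé and Pfister [10]. What we add is the localization and the passage to complex $z$.

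*Proof.* Put $\Psi:=\Phi_{|\sigma|}$ and $M:=\|e^{z\Phi_\sigma}\|_\infty$. The real kernels

$$G_1(u,v):=\int\cos(ux+\tfrac\vartheta2)\cos(vx+\tfrac\vartheta2)\,d|\sigma|,\qquad G_2(u,v):=\int\sin(ux+\tfrac\vartheta2)\sin(vx+\tfrac\vartheta2)\,d|\sigma|$$

are positive semidefinite. By (4), $G_1+G_2=\Psi(u-v)$ and $G_1-G_2=\Phi_\sigma(u+v)$. Hence

$$G:=e^{(q+z)G_1+(q-z)G_2}=e^{q\Psi(u-v)}e^{z\Phi_\sigma(u+v)},\qquad G^\sharp:=e^{|q+z|G_1+|q-z|G_2}=e^{p\Psi(u-v)}e^{y\Phi_\sigma(u+v)} .$$

For smooth compactly supported $\alpha,\beta$, write $G[\alpha,\beta]:=\iint G(u,v)\check\alpha(u)\overline{\check\beta(v)}\,du\,dv$, and likewise for $G^\sharp$. Every product $G_1^jG_2^k$ is positive semidefinite, by Schur's theorem. Expand the exponentials and apply the Cauchy–Schwarz inequality, first to each term and then to the sum. This gives

$$|G[\alpha,\beta]|^2\le G^\sharp[\alpha,\alpha]\,G^\sharp[\beta,\beta]. \tag{8}$$

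By Fubini's theorem,

$$G[\alpha,\beta]=\iint\alpha(w+x)\overline{\beta(w-x)}\,\exp(z\sigma)(dx)\,\lambda_q(dw),$$

and the same holds for $G^\sharp$, with $(y,p)$ in place of $(z,q)$.

Suppose that $\alpha$ is supported in an interval $I$. For fixed $w$, the function $x\mapsto\alpha(w+x)\overline{\alpha(w-x)}$ vanishes identically unless $w\in I$, and its $A$-norm is at most $\|\alpha\|_A^2$. Thus, by (5) and (7),

$$G^\sharp[\alpha,\alpha]\le e^{1/4}M\|\alpha\|_A^2\,\lambda_p(I). \tag{9}$$

Now let $a:=\xi-4r$. Fix a smooth $\eta$ with $\mathbb 1_{[-1/2,1/2]}\le\eta\le\mathbb 1_{[-1,1]}$ and a smooth $\zeta$ with $\mathbb 1_{[-2,2]}\le\zeta\le\mathbb 1_{[-3,3]}$. The function $H(X,Y):=\eta(\frac{X+Y}2)\phi(\frac{X-Y}2)$ is smooth and supported in $[-2,2]^2$. By Fourier inversion,

$$H(X,Y)=\iint\check H(j,k)\,\zeta(X)e^{ijX}\,\overline{\zeta(Y)e^{ikY}}\,dj\,dk$$

with a fixed $\check H\in L^1(\mathbb R^2)$. Insert $X=(w+x-a)/r$ and $Y=(w-x+a)/r$. This represents $\eta(w/r)\phi_{\xi,r}(x)$ as a superposition of products $\alpha(w+x)\overline{\beta(w-x)}$. Here $\|\alpha\|_A=\|\beta\|_A=\|\zeta\|_A$, the support of $\alpha$ lies in $I:=[a-3r,a+3r]$, and that of $\beta$ lies in $-I$. Since $\lambda_p$ is symmetric, (8) and (9) yield

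$$\Big|\int\phi_{\xi,r}\,d\exp(z\sigma)\Big|\;\lambda_q([-r/2,r/2])\le CM\lambda_p(I).$$

Finally, $\lambda_p=\lambda_q*\lambda_{p-q}$ and $\|\lambda_{p-q}\|\le e^{1/2}$. By (6), it follows that $Q_{\lambda_p}(4r)\le32e^{1/2}\lambda_q([-r/2,r/2])$. ∎

The bounds of Lemma 3.1 can be summed over all scales $r$. For arbitrary $p>0$ and $h\ge0$, define

$$L_\sigma(p,h):=\log\frac{\|\lambda_p\|}{Q_{\lambda_p}(h)} .$$

This is minus the logarithm of the concentration function of the compound Poisson law with Lévy measure $p|\sigma|$. It is non-increasing in $h$. Since $\lambda_p\ge\delta$, we always have $0\le L_\sigma(p,h)\le p$.

**Theorem 3.1 (d.f. of a convolution exponential).** *With $p$ as in (7), for every $h\ge0$,*

$$S_h(\exp(z\sigma))\le C\,\|e^{z\Phi_\sigma}\|_\infty\,(1+L_\sigma(p,h)).$$

*In particular,*

$$\|\exp(z\sigma)\|_K\le C\,(1+|\Re z|+|\Im z|^2)\,\|e^{z\Phi_\sigma}\|_\infty . \tag{10}$$

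*Proof.* Let $h>0$ and $r_k:=(3/2)^kh$, so that $\omega((\xi-x)/h)=\sum_{k\ge0}\phi_{\xi,r_k}(x)$. Write $\lambda:=\lambda_p$ and $I_k:=[\xi-7r_k,\xi-r_k]$. Each point lies in at most five of the $I_k$. For $w\in I_k$, both $Q_\lambda(h)$ and $\lambda([w,\xi])$ are at most $Q_\lambda(4r_k)$. Hence

$$\sum_{k\ge0}\frac{\lambda(I_k)}{Q_\lambda(4r_k)}\le10\int_{(-\infty,\xi]}\frac{\lambda(dw)}{Q_\lambda(h)+\lambda([w,\xi])}\le10\int_0^{\|\lambda\|}\frac{du}{Q_\lambda(h)+u}\le10\,(1+L_\sigma(p,h)).$$

The second inequality holds because the set of $w\le\xi$ with $\lambda([w,\xi])\le u$ has $\lambda$-measure at most $u$. Lemma 3.1 now gives the assertion for $h>0$. The case $h=0$ follows by letting $h\downarrow0$. ∎

## 4 Upper bounds for the deconvolution function

We pass from exponentials to the powers in (2) by Cauchy's formula, which in the Banach algebra of measures reads

$$(\delta-\sigma)^{*n}=\frac{n!}{2\pi n^n}\int_{-\pi}^\pi e^z\exp(-z\sigma)\,e^{-in\theta}\,d\theta,\qquad z=ne^{i\theta}. \tag{11}$$

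The main contribution comes from $|\Im z|$ of order $\sqrt n$. This is exactly what the quadratic term in (10) can afford.

**Lemma 4.1 (transition to convolution powers).** *Let $\|\sigma\|\le1$, $0\le\Phi_\sigma\le1$ and $h,A,\varepsilon\ge0$. Suppose that $L_\sigma(p,h)\le A+\varepsilon p$ for all $p\ge1$. Then*

$$S_h((\delta-\sigma)^{*n})\le C(1+A+\varepsilon n)\qquad(n\in\mathbb N).$$

*Proof.* In (11), we have $n!/n^n\le C\sqrt n\,e^{-n}$ and

$$|e^z|\,\|e^{-z\Phi_\sigma}\|_\infty\le e^{n\max\{\cos\theta,0\}}\le e^{n-n\theta^2/\pi^2}.$$

The parameter $p$ that belongs to $-z$ is at most $2+n+n^2\theta^2$. By Theorem 3.1,

$$S_h((\delta-\sigma)^{*n})\le C\sqrt n\int_{-\pi}^\pi e^{-n\theta^2/\pi^2}\big(1+A+\varepsilon(2+n+n^2\theta^2)\big)\,d\theta\le C(1+A+\varepsilon n).\qquad∎$$

**Theorem 4.1 (universal upper bounds).** *For all $\nu\in\mathcal F_+$ and $n=m+1\in\mathbb N$, we have $\mathfrak B_\nu(n)\le Cn$ and $\|\mathfrak K(\cdot,m)\|_\infty\le Cn^2$.*

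*Proof.* Apply Lemma 4.1 with $h=A=0$ and $\varepsilon=1$. For the kernel, sum over $\ell$ in (1). ∎

For a fixed error, the Lebesgue decomposition matters.

**Theorem 4.2 (sublinear growth).** *If $\nu\in\mathcal F_+$ has no continuous singular part, then $\mathfrak B_\nu(n)=o(n)$, as $n\to\infty$.*

*Proof.* Write $\nu=\nu_d+\nu_a$ for the discrete and absolutely continuous parts. Both are symmetric. The function $\Phi_{\nu_d}$ is almost periodic and $\Phi_{\nu_a}$ vanishes at infinity, so $\Phi_{\nu_d}\ge0$.

Fix $0<\varepsilon<1$. Choose $T$ with $\|\nu_a-\nu_a*\kappa_T\|\le\varepsilon\|\nu_a\|$, and put $\sigma:=\nu-\nu_a*\kappa_T$. Then $\|\sigma\|\le1$ and

$$\Phi_\sigma=\Phi_{\kappa_T}\Phi_{\nu_d}+(1-\Phi_{\kappa_T})\Phi_\nu\in[0,1].$$

Below, $A\geq1$ depends only on $\nu$ and $\varepsilon$, and $p\ge1$.

Outside a suitable finite set $E$, the measure $|\sigma|$ has mass at most $2\varepsilon$. Consider a compound Poisson sum with Lévy measure $p|\sigma|$. With probability at least $\frac12e^{-2\varepsilon p}$, it has at most $2p$ jumps, all in $E$. It then takes one of at most $(2p+1)^{|E|}$ values. Hence $L_\sigma(p,0)\le A+3\varepsilon p$.

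Similarly, choose $b\ge1$ with $\nu(\mathbb R\setminus[-b,b])\le\varepsilon$. The compound Poisson law with Lévy measure $p\nu$ gives mass at least $\frac12e^{-\varepsilon p}$ to $[-2bp,2bp]$. Hence $L_\nu(p,h)\le A+\log(1/h)+2\varepsilon p$ for $0<h\le1$.

Put $\rho:=(\delta-\nu)^{*n}$, $\rho':=(\delta-\sigma)^{*n}$ and $h:=e^{-\varepsilon n}$. By Lemma 4.1, each of $S_h(\rho)$, $S_h(\rho')$ and $S_0(\rho')$ is at most $C(A+\varepsilon n)$. The transform of $\rho-\rho'$ is bounded by one and vanishes outside $[-T,T]$. Thus $\rho-\rho'$ has a density bounded by $T$, and $S_0(\rho-\rho')\le S_h(\rho-\rho')+4T$. Altogether,

$$\mathfrak B_\nu(n)\le S_0(\rho')+S_h(\rho)+S_h(\rho')+4T\le C(A+\varepsilon n)+4T .$$

Since $\varepsilon$ was arbitrary, the proof is complete. ∎

## 5 Errors with maximal growth

Lower bounds will be read off from a truncated inversion integral. Let $\rho$ be real and symmetric, and let $\xi>0$. Then

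$$\frac1\pi\int_0^\infty\Phi_\rho(t)e^{-t/U}\frac{\sin\xi t}t\,dt+\frac{\Phi_\rho(0)}2$$

is the d.f., at $\xi$, of the convolution of $\rho$ with a Cauchy law. Its modulus is therefore at most $\|\rho\|_K$. Moreover, $\int_0^\infty|\mathbb 1_{[0,U]}(t)-e^{-t/U}|\,dt/t\le2$. Taking the difference for two parameters $0<V<U$, we obtain

$$\Big|\int_V^U\Phi_\rho(t)\frac{\sin\xi t}t\,dt\Big|\le2\pi\|\rho\|_K+4\|\Phi_\rho\|_\infty . \tag{12}$$

We thus need a c.f. of size $1/n$ that oscillates in step with $\sin\xi t$ on a range of logarithmic length proportional to $n$. For a signed measure, this is the mechanism of Fejér's continuous function with a divergent Fourier series. We restore positivity by adding a measure whose transform vanishes on half of the line. Further frequencies $a_j$ allow the result to lie near any prescribed error.

In the sequel, $b:=\pi/32$, and $\Theta,\Theta'$ are independent and uniform on $[0,2\pi]$.

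**Lemma 5.1 (construction of errors).** *Let $\mathcal U\subseteq\mathcal F_+$ be non-empty and open. There exist $\xi>0$, integers $k_1,\dots,k_D$ and, for all large $N$, measures $\nu_N\in\mathcal U$ and numbers $V_N\to\infty$, $U_N=e^{bN}V_N$, with the following property.*

*Let $N=N(n)\to\infty$, and let $f_n:[0,1]\to[0,1]$ be continuous. Suppose that $f_n(y/N)\to f(y)$ uniformly on $[0,4]$, and that $f_n\to0$ uniformly on $[\eta,1]$ for each $\eta>0$. Then*

$$\frac1N\int_{V_N}^{U_N}f_n(\Phi_{\nu_N}(t))\frac{\sin\xi t}t\,dt\;\longrightarrow\;\frac b{2D}\sum_{j=1}^D\mathbb E\Big[f\big(2-(1+\sin\Theta)\cos k_j\Theta'\big)\sin\Theta\Big]. \tag{13}$$

*If $\mathcal U=\mathcal F_+$, one can take $D=1$ and $k_1=0$.*

*Proof.* Fix $\nu_0\in\mathcal U$ and $0<\varepsilon<1/10$. Write $\gamma_a$ for the probability measure with c.f. $\cos at$.

*Parameters.* For $h>0$, the masses $\int(1-|x/h-k|)_+\,\nu_0(dx)$ form a positive definite sequence in $k\in\mathbb Z$. They therefore define an element of $\mathcal F_+$ on $h\mathbb Z$, which tends to $\nu_0$ as $h\downarrow0$. Approximating it in total variation, we find $a_j=k_jh$ such that $\gamma:=D^{-1}\sum_{j=1}^D\gamma_{a_j}$ is as close to $\nu_0$ as we wish and $\Phi_\gamma\ge-\varepsilon$.

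Put $J:=D\lceil1/\varepsilon\rceil$ and extend the $a_j$ periodically to $j\le J$. Then

$$\sum_{j=k}^J\cos a_jt\ge-\varepsilon J-D\ge-2\varepsilon J\qquad(1\le k\le J,\ t\in\mathbb R). \tag{14}$$

Choose small $h',\xi>0$ such that $h,h',\xi$ are rationally independent. Let $\Lambda$ be the $2\pi$-periodic function that equals $(1-2|\theta|/\pi)_+$ on $[-\pi,\pi]$. Then $\Lambda(h't)$ is the c.f. of a probability measure $\beta$ with $\beta(\{0\})=\frac14$.

*A signed measure.* Put $R:=e^{bN/J}$, $T_j:=R^j$, $V_N:=T_1$ and $U_N:=T_{J+1}$. For $1\le j\le J$, let

$$e_j(t):=e^{-|t|/T_{j+1}}-e^{-|t|/T_j},\qquad g_j(t):=\frac2\pi\Big(\arctan\frac t{T_j}-\arctan\frac t{T_{j+1}}\Big).$$

The function $e_j$ is the transform of a difference of two Cauchy laws. The function $g_j$ is the transform of the density $(e^{-T_j|x|}-e^{-T_{j+1}|x|})/(i\pi x)$. The modulus of this density defines a measure $\tau_j$ with

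$$\Phi_{\tau_j}(t)=\frac1\pi\log\frac{(t/T_j)^2+R^2}{(t/T_j)^2+1},\qquad\|\tau_j\|=\frac2\pi\log R .$$

Define a real symmetric measure $\sigma$ by

$$N\Phi_\sigma(t):=2-\sum_{j=1}^J\cos(a_jt)\big(e_j(t)+g_j(t)\sin\xi t\big). \tag{15}$$

By telescoping, $\sum|e_j|\le1$ and $\sum|g_j|\le1$, so $0\le N\Phi_\sigma\le4$. Furthermore, $|\sigma|\le\tau+\tau'$, where $\tau'\ge0$ is symmetric with $\|\tau'\|=(2+2J)/N$, and

$$\tau:=\frac1N\sum_{j=1}^J\gamma_{a_j}*(\delta+\gamma_\xi)*\tau_j,\qquad\|\tau\|=\frac18 .$$

For each $t$, the numbers $\Phi_{\tau_j}(t)$ are non-negative and non-decreasing in $j$. Summation by parts and (14) therefore give $\Phi_\tau\ge-2\varepsilon\|\tau\|=-\varepsilon/4$.

*The error.* Put

$$\zeta:=4\tau+4\tau'+3\varepsilon\delta+u\gamma,\qquad\nu_N:=\sigma+\beta*\zeta,$$

where $u=\frac12-3\varepsilon-O(1/N)$ is chosen so that $\nu_N(\mathbb R)=1$. For large $N$, we have $0<u<\frac12$ and $\Phi_\zeta\ge\varepsilon$. Since $4\beta\ge\delta$, also $\beta*\zeta\ge\tau+\tau'\ge|\sigma|$. Hence $\nu_N$ is a probability measure, and

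$$\Phi_{\nu_N}(t)=\Phi_\sigma(t)+\Lambda(h't)\Phi_\zeta(t)\ge\varepsilon\Lambda(h't)\ge0 . \tag{16}$$

As $N\to\infty$, we have $\Phi_{\tau_j}(t)/\|\tau_j\|\to1$ for fixed $t$. Thus $\Phi_{\nu_N}(t)$ tends to

$$\Lambda(h't)\Big\{\Big(\frac{1+\cos\xi t}4+\frac12-3\varepsilon\Big)\Phi_\gamma(t)+3\varepsilon\Big\}.$$

By the continuity theorem, this is the c.f. of an element of $\mathcal F_+$. That element lies in $\mathcal U$, provided that $\varepsilon,h',\xi$ were chosen small enough and $\gamma$ close enough to $\nu_0$. Then $\nu_N\in\mathcal U$ for large $N$. If $\mathcal U=\mathcal F_+$, we may simply take $\gamma=\delta$.

*The limit.* Fix a small $\eta>0$ and consider $t\in[T_jR^\eta,T_jR^{1-\eta}]$. Uniformly there, $e_j$ and $g_j$ tend to one, while $e_k$ and $g_k$ tend to zero for $k\ne j$. By (15) and (16), we have uniformly

$$f_n(\Phi_{\nu_N}(t))=\begin{cases}f\big(2-(1+\sin\xi t)\cos a_jt\big)+o(1),&\text{if }\Lambda(h't)=0,\\ o(1),&\text{if }\Lambda(h't)\ge\eta.\end{cases}$$

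By Weyl's theorem, $(ht,h't,\xi t)$ is equidistributed modulo $2\pi$. By partial integration, the same holds for averages with respect to $dt/t$ over the present intervals. The set $\{\Lambda=0\}$ has relative measure $\frac12$. The set $\{0<\Lambda<\eta\}$ and the omitted ends of the intervals have relative measure $O(\eta)$. Each interval $[T_j,T_{j+1}]$ has logarithmic length $bN/J$. Summing over $j$ and letting $\eta\downarrow0$, we arrive at (13). ∎

We first use the lemma with $f(y)=e^{-xy}$, where $0<x\le1$. The expectation in (13) then equals

$$e^{-2x}\sum_{r\ge0}\frac{x^r}{r!}\,\mathbb E[\cos^rk_j\Theta']\;\mathbb E[(1+\sin\Theta)^r\sin\Theta].$$

All terms of the sum are non-negative, and the one with $r=2$ is at least $x^2/4$. Consequently, for every $\mathcal U$,

$$\text{the limit in (13) is at least }\ bx^2e^{-2x}/8\ge x^2/700 . \tag{17}$$

**Theorem 5.1 (exact orders).** *The estimates (3) hold for all $n=m+1\in\mathbb N$. The suprema are unchanged if $\nu$ is required to have a smooth density and a strictly positive c.f.*

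*Proof.* The upper bounds are Theorem 4.1. Take $N=n$ and $f_n(y)=(1-y)^n$ in Lemma 5.1. By (12) and (17),

$$\liminf_{n\to\infty}\mathfrak B_{\nu_n}(n)/n\ge1/(1400\pi). \tag{18}$$

For the kernel, take $f_n(y)=(1-y)^{\lfloor xn\rfloor}$ and integrate over $0<x<1$. The left side of (13) is bounded by $b$ in modulus, so that dominated convergence and (17) give

$$\lim_{n\to\infty}\frac1{n^2}\int_{V_n}^{U_n}\sum_{\ell=0}^{n-1}(1-\Phi_{\nu_n}(t))^\ell\,\frac{\sin\xi t}t\,dt\ge\frac1{2100}.$$

Now apply (12), in which $\|\Phi_\rho\|_\infty\le n$.

The finitely many small $n$ are covered by any continuous $\nu$. Indeed, $(\delta-\nu)^{*n}$ then has a unit atom at the origin, so that $\mathfrak B_\nu(n)\ge\frac12$, and $\mathfrak K(\infty,m)=1$.

The last assertion follows from lower semicontinuity, since $\nu$ is the weak limit of $(1-\varepsilon)\,\nu*\mathcal N(0,\varepsilon)+\varepsilon\,\mathcal N(0,1)$. ∎

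The errors in this proof depend on $n$. Our next theorem shows that a single error suffices along a subsequence, and that Theorem 4.2 is optimal.

**Theorem 5.2 (growth for a fixed error).**

1. *All $\nu$ in a dense $G_\delta$-subset of $\mathcal F_+$ satisfy $\Phi_\nu>0$ and $\limsup_n\mathfrak B_\nu(n)/n\ge1/5000$.*
2. *For every positive sequence $\varepsilon_n\to0$, there is an absolutely continuous $\nu\in\mathcal F_+$ with $\Phi_\nu>0$ and $\limsup_n\mathfrak B_\nu(n)/(\varepsilon_nn)=\infty$.*

Since $\Phi_\nu>0$, the target is identifiable in both cases. The growth is therefore not caused by a loss of information.

*Proof.* (1) For each $k$, the set of $\nu$ with $\mathfrak B_\nu(n)>n/5000$ for some $n\ge k$ is open, by lower semicontinuity. It is dense, because (18) holds with $\nu_n$ in any given $\mathcal U$. The set of $\nu$ with $\Phi_\nu>0$ on $[-k,k]$ is open as well, and it is dense by admixture of a normal law. Baire's theorem applies.

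(2) The absolutely continuous elements of $\mathcal F_+$ form a complete metric space under the total variation norm, on which $\mathfrak B_\nu(n)$ is continuous. As before, it suffices to show for each $k$ that the set of $\nu$ with $\mathfrak B_\nu(n)>k\varepsilon_nn$ for some $n\ge k$ is dense.

Measures $\nu_0$ with compactly supported c.f. are dense, by convolution with Fejér measures. Given such a $\nu_0$ and $0<x<1$, take $\nu_n$ from Lemma 5.1 and put

$$\nu:=(1-x)\nu_0+x\,\nu_n*\kappa_{n^2U_n}.$$

Then $\|\nu-\nu_0\|\le2x$. For large $n$, we have $|\Phi_\nu-x\Phi_{\nu_n}|\le n^{-2}$ on $[V_n,U_n]$, because $V_n\to\infty$. Thus $(1-\Phi_\nu)^n$ differs there from $(1-x\Phi_{\nu_n})^n$ by at most $1/n$. By (12), (13) and (17), with $f_n(y)=(1-xy)^n$, we get $\mathfrak B_\nu(n)\ge cx^2n$ for large $n$. This eventually exceeds $k\varepsilon_nn$. ∎

## 6 Symmetrization by the conjugate

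One might expect (3) to persist for the standard choice $\nu=\mu*\tilde\mu$. It does not.

**Theorem 6.1 (growth under symmetrization by the conjugate).** *With the supremum taken over all probability measures $\mu$,*

$$c\,n^{1/2}\le\sup_\mu\mathfrak B_{\mu*\tilde\mu}(n)\le C\,n^{3/4}\log^2(n+1)\qquad(n\in\mathbb N).$$

The upper bound requires an improvement of (10) in the imaginary direction.

**Lemma 6.1 (imaginary exponents).** *If $\sigma$ is Hermitian, $s\ge2$ and $\|\sigma\|\le s$, then $\|\exp(i\sigma)\|_K\le Cs^{3/2}\log^2s$.*

We sample frequencies at random and estimate each scale by the probability that the sample reaches it. The repeated enlargement of the sample in the proof is adapted from the arguments of [11, 12]. The remaining combinatorial tools are collected in Appendix A.

*Proof.* By (4), we can write $\Phi_\sigma(t)=s\,\mathbb E\cos(at+\vartheta)$ for a random pair $(a,\vartheta)$; missing mass is assigned to $(0,\pi/2)$. Take $d$ independent copies, and put $c_j(t):=\cos(a_jt+\vartheta_j)$. Let $\rho$ be the measure with transform $\prod_{j\le d}(1+isc_j/d)$. Its expectation is $(\delta+i\sigma/d)^{*d}$, which tends to $\exp(i\sigma)$ in total variation. It therefore suffices to bound $\rho((-\infty,\xi))$ for fixed $\xi,a_j,\vartheta_j$ and for $d$ large in terms of $s$.

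*Sampling.* Put

$$w:=\lceil\sqrt s\,\rceil,\qquad\varepsilon:=\frac1{20w},\qquad q:=\frac s\varepsilon,\qquad p:=\frac qd .$$

A $p$-random set is a subset of $\{1,\dots,d\}$ that contains each element independently with probability $p$. Let $W$ be $p$-random, and let $\rho_W$ have the transform $\prod_{j\in W}(1+i\varepsilon c_j)$. Then $\mathbb E\rho_W=\rho$.

For $k\in\mathbb Z$, put $r_k:=(3/2)^k$ and $X_k:=\int\phi_{\xi,r_k}\,d\rho_W$. By telescoping and by (5),

$$\rho((-\infty,\xi))=\sum_k\mathbb EX_k,\qquad|X_k|\le Ce^{\varepsilon^2|W|/2}.$$

Let $\mathcal W_k$ be the family of sets $T$ for which some $\{-1,0,1\}$-combination of $(a_j)_{j\in T}$ lies in $[\xi-5r_k,\xi-3r_k]$. This family is closed under taking supersets, and $X_k=0$ unless $W\in\mathcal W_k$. If $k'\geq k+3$, then $3r_{k'}\ge2\cdot5r_k$. Hence Lemma A.1, applied to the vector $(\xi,(a_j)_{j\in T})$, shows that

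$$\#\{k:T\in\mathcal W_k\}\le C(|T|+2)\log(|T|+2). \tag{19}$$

Let $L$ be the least integer with $2^Lw\ge2q$. Let $P_k$ be the probability that a $(16L+2)p$-random set belongs to $\mathcal W_k$. By (19),

$$\sum_kP_k\le CqL\log q\le Cs^{3/2}\log^2s . \tag{20}$$

*Decomposition.* Fix $k$. Let $Y_1,\dots,Y_L$ be $16p$-random sets, independent of each other and of $W$. For $0\le i\le L$, define

$$m_i:=\min\{|T|:T\subseteq W,\ T\cup Y_1\cup\dots\cup Y_i\in\mathcal W_k\},$$

with $\min\emptyset=\infty$, and let $f$ be the indicator of $\{m_L\le w\}$. We split $\mathbb EX_k$ according to the events $\{f=1\}$, $\{f=0,\,|W|\le2q\}$ and $\{f=0,\,|W|>2q\}$.

*The first event.* Given the $Y_i$, the function $f$ of $W$ is a disjunction of conjunctions of at most $w$ variables. Denote its multi-affine extension also by $f$. For fixed $t$,

$$\mathbb E_W\Big[f\prod_{j\in W}(1+i\varepsilon c_j)\Big]=f(p')\prod_{j\le d}(1+ip\varepsilon c_j),\qquad p_j':=p\,\frac{1+i\varepsilon c_j}{1+ip\varepsilon c_j}.$$

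The last product has modulus at most $e^{s^2/2d}\le2$, and $|p_j'/p-1|\le\varepsilon$.

Let $W'$ be $2p$-random, and put $f_{W'}(T):=f(T\cap W')$. By multi-affinity, $f(p')=\mathbb E_{W'}f_{W'}(p'/2p)$. Lemma A.2 gives $|f_{W'}(p'/2p)|\le2$. Moreover, $f_{W'}$ vanishes identically unless $W'\cup Y_1\cup\dots\cup Y_L\in\mathcal W_k$. Applying (5) and averaging over the $Y_i$, we obtain $|\mathbb E[fX_k]|\le CP_k$.

*The second event.* Put $\ell_i:=2^{L-i}w$. If $|W|\le2q$, $W\in\mathcal W_k$ and $f=0$, then $m_0\le\ell_0$ and $m_L>\ell_L$. Hence there is an $i\ge1$ with $m_{i-1}\le2\ell_i$ and $m_i>\ell_i$.

To estimate the probability of this for a given $i$, condition on $Y_1,\dots,Y_{i-1}$ and on $Z:=W\cup Y_i$. The event requires a set $T\subseteq Z$ with $|T|\le2\ell_i$ and $T\cup Y_1\cup\dots\cup Y_{i-1}\in\mathcal W_k$. Such a set exists with probability at most $P_k$. If it does, choose the first one in a fixed order. Since $T\setminus Y_i\subseteq W$, we have $m_i\le|T\setminus Y_i|$. Conditionally, the elements of $Z$ lie outside $Y_i$ independently, each with probability at most $1/16$. So $m_i>\ell_i$ has conditional probability at most $2^{2\ell_i}16^{-\ell_i}=4^{-\ell_i}$.

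Summing over $i$, we get a probability of at most $2\cdot4^{-w}P_k$. For $|W|\le2q$, we have $|X_k|\le Ce^{\varepsilon^2q}\le Ce^{w/20}$. The second event thus contributes at most $CP_k$.

*The third event.* By (19), the contribution of all $k$ together is at most

$$C\,\mathbb E\big[e^{|W|/100}\,\mathbb 1_{\{|W|>2q\}}\big]\le Ce^{-0.98q}\,\mathbb Ee^{|W|/2}\le Ce^{(\sqrt e-1-0.98)q}\le C .$$

The lemma now follows from (20). ∎

*Proof of Theorem 6.1.* For the lower bound, use Lemma 5.1 with $D=1$, $k_1=0$, $N=\lceil\sqrt n\,\rceil$ and $f_n(y)=(1-y^2)^n$. The limit in (13) is $\frac b2\mathbb E[e^{-(1-\sin\Theta)^2}\sin\Theta]$. It is positive, because the exponential is increasing in $\sin\Theta$. Thus (12) applies with $\mu=\nu_N$. Small $n$ are again covered by any continuous $\mu$.

For the upper bound, let $\nu=\mu*\tilde\mu$ and $\Re z>0$. Since $\Phi_\nu=|\Phi_\mu|^2$, a comparison of transforms shows that

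$$\exp(-z\nu)=\frac1{\pi z}\int_{\mathbb C}e^{-|v|^2/z}\exp\big(i(\bar v\mu+v\tilde\mu)\big)\,dv,$$

where $dv$ is the area element. The measure $\bar v\mu+v\tilde\mu$ is Hermitian, with total variation at most $2|v|$.

If $z=ne^{i\theta}$ and $|\theta|\le\pi/3$, then $\Re(1/z)\ge1/(2n)$. Lemma 6.1 then yields $\|\exp(-z\nu)\|_K\le Cn^{3/4}\log^2(n+1)$. If $\pi/3<|\theta|\le\pi$, then (10) gives $\|e^z\exp(-z\nu)\|_K\le Cn^2e^{n/2}$. Insert both estimates into (11). Since $\sqrt n\int_{-\pi}^\pi e^{n(\cos\theta-1)}d\theta\le C$, the assertion follows. ∎

## 7 Conclusion

Although the deconvolution function can have exponentially large total variation, its values grow at most linearly with the truncation index, for every target and every symmetrized error. This order is exact over $\mathcal F_+$, as is the quadratic order for the kernel. A fixed error can attain linear growth only if it has a continuous singular part. A generic element of $\mathcal F_+$ does so along a subsequence, and absolutely continuous errors come arbitrarily close.

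For symmetrization by the conjugate, we have shown that the order is polynomially smaller, but we have not determined it. An improvement of Lemma 6.1 to the bound $Cs$ would give the exact order $m^{1/2}$, by the proof of Theorem 6.1. We do not know whether that bound holds.

## Appendix A Two combinatorial facts

Both facts are known, and we include their short derivations. The first is due to Goemans (see [13]).

**Lemma A.1.** *Let $a\in\mathbb R^d$ and $y_1,\dots,y_q\in\{-1,0,1\}^d$, with $0<2\langle y_{i+1},a\rangle\le\langle y_i,a\rangle$ for all $i<q$. Then $2^{q-1}\le d\,d!\,3^d$.*

*Proof.* Assume $q\ge2$. The polyhedron given by $\langle y_q,x\rangle=1$ and $\langle y_i-2y_{i+1},x\rangle\ge0$, for $i<q$, contains a multiple of $a$. Its coefficients are integers of modulus at most three. By Cramer's rule, applied to a minimal face, it contains a point $x$ with $\max_j|x_j|\le d!\,3^d$. At this point, $2^{q-1}\le\langle y_1,x\rangle\le d\,d!\,3^d$. ∎

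The second is Mansour's consequence [14] of Håstad's switching lemma (see [15, §4.4]). The latter concerns a disjunction $f:\{0,1\}^d\to\{0,1\}$ of conjunctions of at most $w$ variables. Leave each variable free with probability $\varepsilon$, independently, and fix the others uniformly at random. Then the restricted function has decision tree depth at least $j$ with probability at most $(5\varepsilon w)^j$.

**Lemma A.2.** *The multi-affine extension of such an $f$ satisfies $|f(x)|\le2$ for all $x\in\mathbb C^d$ with $\max_j|2x_j-1|\le1/(20w)$.*

*Proof.* Write $f(x)=\sum_S\hat f(S)\prod_{j\in S}(2x_j-1)$ and take $\varepsilon=1/(20w)$. The coefficient of $S$ in the restricted function has expectation $\varepsilon^{|S|}\hat f(S)$. A decision tree of depth $j$ has at most $2^j$ leaves, so the moduli of its coefficients sum to at most $2^j$. Hence $\sum_S\varepsilon^{|S|}|\hat f(S)|\le\sum_{j\ge0}2^j4^{-j}=2$. ∎
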